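\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}

\title{A Short Proof of the Equations of States \\
in the Regular Case by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The equations of states connect the generalization losses of Bayes learning
with its training losses and its functional variance.
For a regular model that need not contain the true distribution,
Watanabe derived them from the asymptotic normality of the posterior mode
and a Laplace expansion around that mode.
In this paper, we obtain all five of his expansions from one moment bound
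and one integration by parts in the parameter.
The proof uses no point estimator, no central limit theorem,
and no normal approximation of the posterior distribution.
Every remainder is controlled in expectation under explicit conditions
of fourth moment type.
The same integration by parts also shows that the functional variance,
multiplied by the inverse temperature, agrees with the empirical
Takeuchi information criterion up to $O_p(1/n)$.
\end{abstract}

\section{Introduction}

A statistical model used in practice seldom contains the distribution
that generated the data. An estimate of its generalization loss
should therefore remain valid in the {\it nonparametrizable} case,
in which no parameter gives the true density.
For the maximum likelihood method, such an estimate is provided by
the Takeuchi information criterion (TIC) \cite{Takeuchi}.
For Bayes learning, it is provided by Watanabe's equations of states,
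on which the widely applicable information criterion is based.
He established them first for parametrizable and possibly singular
distributions \cite{W2007}, and then for nonparametrizable and regular ones
\cite{W2009}.

Two routes to the latter theorem are in the literature.\\
(1) The original proof \cite{W2009} finds the limit law of the posterior mode,
expands the posterior density around the mode through the cubic term,
and evaluates six auxiliary averages.
The book \cite{W2018} also treats the regular case by a normal approximation.\\
(2) The argument of \cite{W2010a} reads all the losses from one generating
function, and covers many singular cases as well.
It needs a bound on the third derivative of that function,
and it obtains the expansions by resolution of singularities and
convergence of an empirical process.\\
Both routes determine the limiting shape of the posterior distribution,
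and must then pass from convergence in law to convergence of expectations.

In this paper, we show that neither step is necessary.
The theorem depends only on the mean and the covariance of the parameter,
under the posterior distribution with one sample given an extra weight.
Integration by parts yields a linear equation for each of them.
The errors in these equations are bounded, for every sample, by powers of
a single random variable with a bounded fourth moment,
so expectations can be taken directly.

The theorems are Watanabe's, and our tools have predecessors.
Varying the weight of one sample is his method \cite{W2007,W2010a,W2010b},
and a moment bound for such weighted posteriors, in terms of norms of an
empirical process, is Lemma 6 of \cite{W2007}.
The integral formula in eq.(\ref{eq:insert}) appears in \cite{Kariya}.
Stein's identity \cite{Stein} was applied to posterior expansions by
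Woodroofe and Weng \cite{Woodroofe,WengWoodroofe,Weng},
and Rosa \cite{Rosa} combines Stein's method with a smooth cutoff to prove
Bernstein--von Mises theorems.
The covering argument in Section 4 is Wald's \cite{Wald}.
Our contribution is the short proof assembled from these ideas.
No result of the cited papers is used in it.

Section 2 gives the definitions and the conditions, and
Section 3 states the theorems.
Section 4 collects the estimates, including two lemmas whose proofs are in the
Appendix, and Section 5 deduces the theorems from them.
Sections 6 and 7 contain the discussion and the conclusion.

\section{Background}

This section fixes the setting.

\subsection{Bayes learning}

Firstly, we recall the quantities to be studied.
Let $X_0,X_1,\dots,X_n$ be independent with density $q(x)$ on ${\bf R}^N$.
Here $X_0$ is a test sample and the others are training samples.
We write $E$ for the expectation over all of them, and $E_X$ for integration
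against $q$. Let $p(x|w)$ be a model and $\varphi(w)$ a prior probability
density on $W\subset{\bf R}^d$. For a fixed $0<\beta<\infty$, let $E_w$ be the
average under the posterior density, which is proportional to
$\varphi(w)\prod_{i=1}^n p(X_i|w)^\beta$.
The Bayes and Gibbs losses and the functional variance are
\begin{align*}
B_g&=-E_X[\log E_w[p(X|w)]], &
B_t&=-\frac1n\sum_{i=1}^n\log E_w[p(X_i|w)],\\
G_g&=-E_X[E_w[\log p(X|w)]], &
G_t&=-\frac1n\sum_{i=1}^n E_w[\log p(X_i|w)],
\end{align*}
\[
V=\sum_{i=1}^n\Bigl\{E_w[(\log p(X_i|w))^2]-E_w[\log p(X_i|w)]^2\Bigr\}.
\]
We call $q$ {\it regular} for the model if $L(w)=-E_X[\log p(X|w)]$ attains
a finite minimum at exactly one point $w_0$, and $J=\nabla^2L(w_0)$ is
positive definite. We translate the parameter so that $w_0=0$.

\subsection{Notations}

Secondly, we put
\[
f(x,w)=\log\frac{p(x|0)}{p(x|w)},\qquad
s(x)=-\nabla f(x,0),\qquad I=E_X[s(X)s(X)^\top],
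\]
\[
K(w)=E_X[f(X,w)],\qquad K_n(w)=\frac1n\sum_{i=1}^n f(X_i,w),\qquad
J_n(w)=\nabla^2K_n(w).
\]
For $j\in\{0,1\}$ and $0\le\alpha\le1$, the posterior average in which $X_j$
receives the extra weight $\alpha$ is
\begin{equation}\label{eq:tilt}
\av{g}=\av{g}_{j,\alpha}=\frac1Z\int_W g(w)\,
e^{-\beta nK_n(w)-\alpha f(X_j,w)}\,\varphi(w)\,dw,
\end{equation}
where $Z$ is determined by $\av{1}=1$. For $\alpha=0$ this is $E_w[g]$.
The symbols $\Var$ and $\Cov$ always refer to this average.

The letters $c$ and $C$ denote positive constants which may change from line to
line, but do not depend on $n$, $x$, $w$, $j$, $\alpha$, or the samples.
We write $A=O(B)$ for $|A|\le CB$, also when $A$ and $B$ are random.
The symbol $O_p$ has its usual meaning and is needed only for
Theorem \ref{thm:tic}.

\subsection{Conditions}

Thirdly, we state the analytic conditions.
In \cite{W2009}, consistency is assumed, while smoothness, integrability,
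and the negligibility of distant parameters are used without being listed.
They cannot all be omitted, as Section 6 shows.

We assume that there are a ball $U=\{|w|\le\delta\}$, a compact set $W_1$ with
$U\subset W_1\subset W$, a function $b(x)\ge1$ with $E_X[b(X)^4]<\infty$,
and a function $\rho(w)\ge|w|$ equal to $|w|$ on $W_1$, with the following
properties.
\vskip2mm\noindent
{\bf (A1)} On $U$, $\varphi$ is positive and $C^1$, and $f(x,\cdot)$ is $C^3$
with derivatives of orders $1,2,3$ bounded in norm by $b(x)$.\\
{\bf (A2)} On $W$, $f(x,\cdot)$ is continuous and $|f(x,w)|\le b(x)\rho(w)$.\\
{\bf (A3)} For large $n$, $Z<\infty$ almost surely and
$E\av{\rho^4\,1_{W\setminus W_1}}=O(n^{-2})$.
\vskip3mm\noindent
{\bf Remark.} If $W$ is compact, we take $W_1=W$.
Then (A3) holds automatically, and nothing is assumed about the posterior
distribution. For noncompact $W$, Lemma \ref{lem:tail} derives (A3) from
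conditions on $q$, $p$, and $\varphi$ alone.

\section{Main Results}

This section states the two theorems of \cite{W2009}.
They are proved in Section 5.

\subsection{Equations of states}

Put $S=L(0)$, $\lambda=d/2$, and $\nu=\frac12\tr(IJ^{-1})$.
The matrix $I$ may be degenerate.

\begin{Theorem}\label{thm:main}
Let $q$ be regular for the model, whether parametrizable or not,
and let (A1)--(A3) hold. Then
\begin{align*}
E[B_g]&=S+\frac{\lambda-\nu}{n\beta}+\frac{\nu}{n}+o\Bigl(\frac1n\Bigr), &
E[G_g]&=S+\frac{\lambda}{n\beta}+\frac{\nu}{n}+o\Bigl(\frac1n\Bigr),\\
E[B_t]&=S+\frac{\lambda-\nu}{n\beta}-\frac{\nu}{n}+o\Bigl(\frac1n\Bigr), &
E[G_t]&=S+\frac{\lambda}{n\beta}-\frac{\nu}{n}+o\Bigl(\frac1n\Bigr),
\end{align*}
and $E[V]=2\nu/\beta+o(1)$. In particular,
\[
E[B_g]=E[B_t]+\frac{\beta}{n}E[V]+o\Bigl(\frac1n\Bigr),\qquad
E[G_g]=E[G_t]+\frac{\beta}{n}E[V]+o\Bigl(\frac1n\Bigr).
\]
\end{Theorem}

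\subsection{Comparison with TIC}

Let $\hat w$ be a maximum likelihood estimator, and put
\[
I_n(w)=\frac1n\sum_{i=1}^n\nabla f(X_i,w)\nabla f(X_i,w)^\top,
\]
\[
TIC=\tr(IJ^{-1}),\qquad TIC_n=\tr(I_n(\hat w)J_n(\hat w)^{-1}).
\]

\begin{Theorem}\label{thm:tic}
In the setting of Theorem \ref{thm:main}, suppose that (A1) holds with one more
derivative of both $\varphi$ and $f$, and that $\hat w$ exists and lies in $W_1$
with probability tending to one. Then
\[
TIC_n=TIC+O_p(n^{-1/2}),\qquad \beta V=TIC+O_p(n^{-1/2}),
\]
\[
\beta V=TIC_n+O_p(n^{-1}).
\]
\end{Theorem}
The extra derivatives are also used in \cite{W2009}.
The condition on $\hat w$ follows from the consistency assumed there,
and is automatic when $W_1=W$.

\section{Preparation of Proof}

In this section, all errors are expressed through one random variable $Y$.
We use
\[
u=\sqrt n\,w,\qquad \xi=\frac1{\sqrt n}\sum_{i=1}^n s(X_i),\qquad
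\bar b=\frac1n\sum_{i=1}^n b(X_i).
\]
By (A1), $K$ can be differentiated under the integral sign on $U$.
Since it is minimal at $0$, we have $E_X[s(X)]=0$, and hence
$E[\xi\xi^\top]=I$ for every $n$.

\subsection{A control variable}

Firstly, we define $Y$. Choose $\kappa>0$ with $J\ge4\kappa\,\Id$, and decrease
$\delta$ so that $(E_X[b]+1)\delta\le\kappa$.
At each point of the compact set $W_1\cap\{|w|\ge\delta\}$ we have $K>0$.
By (A2) and dominated convergence, the infimum of $f(x,\cdot)$ over a
small enough neighborhood of that point in $W_1$ still has a positive mean.
A finite subcover gives $\epsilon>0$ and functions $h_1,\dots,h_m=O(b)$ with
$E_X[h_l]\ge2\epsilon$, such that
\begin{equation}\label{eq:cover}
\mbox{each } w\in W_1\setminus U \mbox{ satisfies }
f(\cdot,w)\ge h_l \mbox{ for some } l.
\end{equation}
Let $T(x)$ be the finite-dimensional vector formed by $s(x)$, $\nabla^2f(x,0)$,
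$b(x)$, and $h_1(x),\dots,h_m(x)$. Define
\[
Y=b(X_j)+\Bigl|\frac1{\sqrt n}\sum_{i=1}^n\bigl(T(X_i)-E_X[T]\bigr)\Bigr|
+\sqrt n\,\av{\rho^4\,1_{W\setminus W_1}}^{1/4}.
\]
This variable does not depend on $w$, and $Y\ge1$.
Expanding the fourth power of each coordinate of the centered sum, and using
(A3) for the last term, we have
\begin{equation}\label{eq:Y}
E[Y^4]\le C.
\end{equation}
By definition, $|\xi|\le Y$, $|J_n(0)-J|\le Y/\sqrt n$, and
$\bar b\le E_X[b]+Y/\sqrt n$.

Put $t=Y+\sqrt n\,\rho(w)$, so that $|u|\le t$. Then, for all $w\in W$,
\begin{align}
\sqrt n\,f(x,w)&=-s(x)\cdot u+O(b(x)t^2/\sqrt n),\label{eq:f}\\
nK(w)&=\tfrac12u\cdot Ju+O(t^3/\sqrt n),\label{eq:K}\\
nK_n(w)&=\tfrac12u\cdot Ju-\xi\cdot u+O(t^3/\sqrt n),\label{eq:Kn}
\end{align}
and, for $w\in U$,
\begin{equation}\label{eq:grad}
\sqrt n\,\nabla K_n(w)=Ju-\xi+O(t^2/\sqrt n).
\end{equation}
On $U$ these follow from Taylor's formula, because $|\nabla^2f|\le b$,
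$|\nabla^2K(w)-J|\le C|w|$, and
$|J_n(w)-J|\le Y/\sqrt n+\bar b|w|=O(t/\sqrt n)$.
Outside $U$ we have $t/\sqrt n\ge\delta$, so that every term is absorbed by
the remainder. Indeed, by (A2), the terms of eq.(\ref{eq:f}) are $O(b(x)t)$,
and those of eq.(\ref{eq:K}) and eq.(\ref{eq:Kn}) are
$O((\sqrt n+t)t)=O(t^2)$.

\subsection{Expectations by the posterior distribution}

Secondly, we bound the posterior moments of $t$.

\begin{Lemma}\label{lem:moment}
There is a constant $\eta>0$ such that, if $Y\le\eta\sqrt n$, then
\begin{equation}\label{eq:lower}
nK_n(w)\ge c|u|^2-Y|u|\qquad(w\in W_1).
\end{equation}
Whatever the value of $Y$, we have $\av{t^k}=O(Y^k)$ for $k=1,2,3,4$.
\end{Lemma}
The proof is in the Appendix.

We now integrate by parts. Let $\partial=n^{-1/2}\nabla$ be the gradient with
respect to $u$. On $U$, the density in eq.(\ref{eq:tilt}) is $e^{-H}/Z$, where
\[
H=\beta nK_n(w)+\alpha f(X_j,w)-\log\varphi(w).
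\]
Fix a smooth function $\chi(w)$ which equals $1$ near $0$ and is supported in
the interior of $U$. Put $D=\chi\,\partial H-\partial\chi$, extended by zero
outside $U$. For any $C^1$ function $g$ on $U$, the integral of
$\partial(\chi ge^{-H})$ vanishes, that is,
\begin{equation}\label{eq:parts}
\av{gD}=\av{\chi\,\partial g}.
\end{equation}
Moreover, for all $w\in W$,
\begin{equation}\label{eq:D}
D=\beta(Ju-\xi)+O(t^2/\sqrt n).
\end{equation}
This follows from eq.(\ref{eq:grad}), since $Ju-\xi=O(t)$, and
$\chi\,\partial f(X_j,w)$, $\chi\,\partial\log\varphi$, $\partial\chi$, and
$1-\chi$ are all $O(t/\sqrt n)$.
Constant and linear functions $g$ now give the mean and the covariance of $u$.

\begin{Lemma}\label{lem:meancov}
For all $j$ and $\alpha$,
\[
\av{u}=J^{-1}\xi+O(Y^2/\sqrt n),\qquad
\Cov(u)=(\beta J)^{-1}+O(Y^3/\sqrt n).
\]
\end{Lemma}
The proof is in the Appendix.

\section{Proofs}

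We now deduce the two theorems.

\subsection{Proof of Theorem \ref{thm:main}}

Firstly, we treat the Gibbs losses, taking $\alpha=0$.
By definition, $E[G_g]=S+E\av{K}$ and $E[G_t]=S+E\av{K_n}$.
We have $\av{u\cdot Ju}=\tr(J\Cov(u))+\av{u}\cdot J\av{u}$, and both $\av{u}$
and $\xi$ are $O(Y)$. Hence eq.(\ref{eq:K}), eq.(\ref{eq:Kn}), and the two
lemmas give
\begin{align*}
n\av{K}&=\frac{d}{2\beta}+\frac12\,\xi\cdot J^{-1}\xi+O(Y^3/\sqrt n),\\
n\av{K_n}&=\frac{d}{2\beta}-\frac12\,\xi\cdot J^{-1}\xi+O(Y^3/\sqrt n).
\end{align*}
Since $E[\xi\cdot J^{-1}\xi]=2\nu$ and $E[Y^3]\le C$, the formulas for
$E[G_g]$ and $E[G_t]$ follow.

Secondly, we treat the variance of $f(X_j,w)$, for arbitrary $j$ and $\alpha$.
Write $f_j$, $s_j$, $b_j$ for $f(X_j,w)$, $s(X_j)$, $b(X_j)$.
The functions $\sqrt nf_j$ and $-s_j\cdot u$ have a sum $O(b_jt)$ and, by
eq.(\ref{eq:f}), a difference $O(b_jt^2/\sqrt n)$.
Their variances differ by the covariance of this sum and this difference,
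which is $O(b_j^2Y^3/\sqrt n)$ by the Cauchy--Schwarz inequality and
Lemma \ref{lem:moment}. Hence, by Lemma \ref{lem:meancov},
\[
\Delta\equiv n\Var(f_j)-s_j\cdot(\beta J)^{-1}s_j=O(b_j^2Y^3/\sqrt n).
\]
Each of the two terms of $\Delta$ is also $O(b_j^2Y^2)$.
We use the former bound if $b_j\le n^{1/8}$ and the latter if not.
By eq.(\ref{eq:Y}),
\[
E|\Delta|\le Cn^{-1/4}+C\,E_X\bigl[b^4\,1_{\{b>n^{1/8}\}}\bigr]^{1/2}
\longrightarrow0.
\]
Since $E[s_js_j^\top]=I$, it follows that
\begin{equation}\label{eq:var}
nE[\Var_{j,\alpha}(f_j)]=\frac{2\nu}{\beta}+o(1)
\quad\mbox{uniformly in } j \mbox{ and }\alpha.
\end{equation}
By the symmetry of the training samples, the case $j=1$, $\alpha=0$
is the formula for $E[V]$.

Lastly, we treat the Bayes losses. Let $\psi(\alpha)=-\log E_w[e^{-\alpha f_j}]$.
Almost surely, $E_w[(1+f_j^2)(1+e^{-f_j})]$ is finite by (A2) and (A3), so
$\psi$ is $C^2$ on $[0,1]$. It satisfies $\psi(0)=0$, $\psi'(0)=E_w[f_j]$, and
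$\psi''(\alpha)=-\Var_{j,\alpha}(f_j)$. Thus
\begin{equation}\label{eq:insert}
-\log E_w[e^{-f_j}]=E_w[f_j]-\int_0^1(1-\alpha)\Var_{j,\alpha}(f_j)\,d\alpha.
\end{equation}
We take expectations and apply eq.(\ref{eq:var}). The cases $j=0$ and $j=1$ read
\[
E[B_g]=E[G_g]-\frac{\nu}{n\beta}+o\Bigl(\frac1n\Bigr),\qquad
E[B_t]=E[G_t]-\frac{\nu}{n\beta}+o\Bigl(\frac1n\Bigr).
\]
This proves all five expansions, and the equations of states follow by
subtraction. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:tic}}

Take $\alpha=0$. By eq.(\ref{eq:Y}), $Y=O_p(1)$.
We may discard events whose probabilities tend to zero, so we assume
$Y\le\eta\sqrt n$ and $\hat w\in W_1$.
Since $K_n(\hat w)\le0$, eq.(\ref{eq:lower}) gives $\sqrt n\,\hat w=O(Y)$.
We may therefore also assume $\chi(\hat w)=1$ and $\nabla K_n(\hat w)=0$.

Firstly, $I_n(0)-I$ and $J_n(0)-J$ are $O_p(n^{-1/2})$ by Chebyshev's
inequality, and $I_n$ and $J_n$ have Lipschitz constants $O_p(1)$ on $U$.
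Hence $J_n(\hat w)^{-1}=O_p(1)$ and $TIC_n=TIC+O_p(n^{-1/2})$.

Secondly, we project $F_i=\sqrt nf(X_i,w)$ on the components of $D$,
as in the proof of the Cram\'er--Rao inequality.
By eq.(\ref{eq:parts}), $\av{D}=0$ and
\[
a_i\equiv\av{F_iD}=\av{\chi\nabla f(X_i,w)},\qquad
M\equiv\av{DD^\top}=\av{\chi\,\partial D}.
\]
Whenever $M$ is invertible, the theorem of Pythagoras gives
\begin{equation}\label{eq:proj}
\Var(F_i)-a_i\cdot M^{-1}a_i=\min_{v\in{\bf R}^d}\Var(F_i+v\cdot D)
=O(b(X_i)^2Y^4/n).
\end{equation}
For the last bound, take $v=(\beta J)^{-1}s(X_i)$, for which the terms linear
in $u$ in eq.(\ref{eq:f}) and eq.(\ref{eq:D}) cancel.

Lastly, we evaluate $a_i$ and $M$. By eq.(\ref{eq:grad}),
$\sqrt n\,\hat w=J^{-1}\xi+O(Y^2/\sqrt n)$. The two lemmas then show that
$\av{w-\hat w}$ and $\av{|w-\hat w|^2}$ are both $O(Y^2/n)$.
Taylor's formula at $\hat w$, applied to the compactly supported $C^2$
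functions $\chi\nabla f(X_i,\cdot)$ and $\chi^2J_n$, yields
\[
a_i=\nabla f(X_i,\hat w)+O(b(X_i)Y^2/n),\qquad
\av{\chi^2J_n}=J_n(\hat w)+O(\bar b\,Y^2/n).
\]
On $U$ we have $\partial H=O(t^2)$, $\partial^2H=\beta J_n+O(1/n)$, and
$\partial^2\chi=O(1/n)$. Also $\partial\chi=O(t/n)$, because $\nabla\chi(0)=0$.
Hence $\chi\,\partial D=\beta\chi^2J_n+O(t^3/n)$, and
$M=\beta J_n(\hat w)+O_p(1/n)$.
In particular, $M$ is invertible with probability tending to one.
Averaging eq.(\ref{eq:proj}) over $i$, we obtain
\[
\beta V=\frac{\beta}{n}\sum_{i=1}^n\Var(F_i)=TIC_n+O_p(1/n).
\]
Together with the first step, this gives all three assertions. \hfill$\Box$

\section{Discussion}

We comment on the method, on the conditions, and on noncompact parameter sets.

Firstly, let us identify what has been removed from the earlier proofs of
Theorem \ref{thm:main}.
Because we expand at the fixed point $w_0$, the posterior mode never appears,
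and its limit law is replaced by the exact identity $E[\xi\xi^\top]=I$.
Because eq.(\ref{eq:parts}) does not involve $Z$, no Laplace integral has to be
evaluated; the crude lower bound for $Z$ in the proof of Lemma \ref{lem:moment}
suffices.
Because the extra weight $\alpha$ is absorbed in the remainder of
eq.(\ref{eq:D}), the single estimate eq.(\ref{eq:var}) serves for $V$, $B_g$,
and $B_t$. Thus we need neither the third cumulants of \cite{W2010a,W2010b} nor
the constant $\tr(IJ^{-1}IJ^{-1})$, which enters four of the six averages in
\cite{W2009} and then cancels.
The proof inverts $J$, so it does not apply to singular cases.

Secondly, let us examine the conditions. Regularity alone does not imply the
conclusion of Theorem \ref{thm:main}. Let $q(x)=|x|$ on $[-1,1]$, and for
$w\in{\bf R}$ let $p(x|w)$ be $e^w/(1+e^w)$ on $(0,1]$ and $1/(1+e^w)$ on
$[-1,0]$. Then $L(w)=\log(1+e^w)-w/2$, so $q$ is nonparametrizable and regular.
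With probability $2^{-n}$ all training samples are positive, and the likelihood
tends to $1$ as $w\to\infty$. For the Cauchy prior, this makes $E[G_g]$ infinite
for every $n$. Some tail condition is therefore unavoidable.

For comparison, \cite{W2007} and \cite{W2010b} assume that $W$ is compact and
that $f$ is analytic in $w$, with moments of order six and eight respectively.
For the regular case on an open parameter set, \cite{W2015} assumes that the
weighted posteriors are negligible, to every order in $1/n$, outside a shrinking
ball around the mode. Condition (A3) concerns only the complement of a fixed
compact set, which may be as large as we like.

Lastly, let us give a criterion for (A3). It is not used in Section 5.

\begin{Lemma}\label{lem:tail}
Assume (A1) and (A2) with $W_1\ne W$, and let $b$ have moments of all orders.
Suppose that $f(x,w)\ge-b(x)$ on $W$ and that, for some integer $k\ge1$ and some
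$\gamma>0$,
\[
E\Bigl[\inf_{w\in W\setminus W_1}\sum_{i=1}^kf(X_i,w)\Bigr]>0,\qquad
\int_We^{\rho(w)^\gamma-\beta f(x,w)}\varphi(w)\,dw\le e^{b(x)}.
\]
Then (A3) holds.
\end{Lemma}
The proof is in the Appendix.
\vskip3mm\noindent
{\bf Example.} Consider the normal location model with unit variance on
$W={\bf R}$, which is the example in \cite{W2009}. Let $q$ have mean zero and
moments of all orders. Then
\[
f(x,w)=w^2/2-xw\ge w^2/4-x^2.
\]
Take $W_1=[-R,R]$ with $R^2>4E_X[X^2]$, $\rho(w)=|w|+w^2$ outside $W_1$, and
$b(x)=C(1+x^2)$. Lemma \ref{lem:tail} applies with $k=1$ and $\gamma=1/2$.
Hence Theorem \ref{thm:main} holds for every prior density that is positive and
$C^1$ near $0$, however heavy its tails.

\section{Conclusion}

We have proved the equations of states for a regular model, without assuming
that it contains the true distribution.
After one moment bound, integration by parts gives the posterior mean and
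covariance, and these determine the four losses and the functional variance.
The same identity gives the equivalence with the empirical TIC.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:moment}}

Put $\eta=\min(1,\kappa,\epsilon)$ and suppose that $Y\le\eta\sqrt n$.
On $U$ we have $|J_n(w)-J|\le\eta+\bar b\delta\le2\kappa$, and therefore
\begin{equation}\label{eq:sandwich}
\kappa|u|^2\le nK_n(w)+\xi\cdot u\le C|u|^2.
\end{equation}
On the bounded set $W_1\setminus U$, eq.(\ref{eq:cover}) gives
$K_n(w)\ge2\epsilon-\eta\ge c|w|^2$. This proves eq.(\ref{eq:lower}).

For the second assertion, by Jensen's inequality and the definition of $Y$,
it suffices to show $\av{|u|^41_{W_1}}=O(Y^4)$.
If $Y>\eta\sqrt n$, this is clear, because $|u|\le C\sqrt n$ on $W_1$.
Otherwise, $|f(X_j,w)|\le Y|w|\le|u|$ on $W_1$.
By eq.(\ref{eq:sandwich}), the exponent in eq.(\ref{eq:tilt}) is at least $-C$
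on the half ball $\{|u|\le\delta,\ \xi\cdot u\ge0\}$, so $Z\ge cn^{-d/2}$.
By eq.(\ref{eq:lower}), the exponent is at most $-c|u|^2$ on
$W_1\cap\{|u|\ge C_1Y\}$ for a large constant $C_1$. Hence
\[
\av{|u|^41_{W_1}}\le(C_1Y)^4
+Cn^{d/2}\int_{W_1}|u|^4e^{-c|u|^2}\varphi(w)\,dw.
\]
In the last term, $U$ contributes $O(1)$ because $\varphi$ is bounded there, and
$W_1\setminus U$ contributes $O(n^{2+d/2}e^{-c\delta^2n})$.
Since $Y\ge1$, the lemma follows. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:meancov}}

In eq.(\ref{eq:parts}), take first $g=1$ and then the components of $u-\av{u}$.
By eq.(\ref{eq:D}) and Lemma \ref{lem:moment},
\[
\beta(J\av{u}-\xi)=O(Y^2/\sqrt n),\qquad
\beta J\Cov(u)=\av{\chi}\Id+O(Y^3/\sqrt n).
\]
Since $\av{\chi}=1+O(Y/\sqrt n)$, multiplication by $(\beta J)^{-1}$ completes
the proof. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:tail}}

Let $\Lambda=\sum_{i=0}^nb(X_i)>n$, where $n\ge1/\delta$.
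On $\{|w|\le1/\Lambda\}$ the exponent in eq.(\ref{eq:tilt}) is at least
$-\beta-1$, so $Z\ge c\Lambda^{-d}$.
Apply the integral condition to the factor $e^{-\beta f(X_1,w)}$, and $f\ge-b$
to all other factors. This shows that $Z<\infty$ and
$\av{\exp(\rho^\gamma)}\le e^{C\Lambda}$.
Thus the set $\{\rho^\gamma>C\Lambda+y\}$ has mass at most $e^{-y}$.
It follows that $\av{\rho^8}=O(\Lambda^{8/\gamma})$ and
$E\av{\rho^8}=O(n^{8/\gamma})$.

Next, divide the training samples into $\lfloor n/k\rfloor$ blocks of size $k$,
with fewer than $k$ samples left over.
On $W\setminus W_1$, bound the sum of $f$ over each block by its infimum.
These infima are independent and identically distributed, with a positive mean
and moments of all orders.
Use $f\ge-b$ for the remaining samples and for the extra weight.
For every $r>0$, Markov's inequality with a moment of high order shows that,
outside an event of probability $O(n^{-r})$,
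\[
\beta nK_n(w)+\alpha f(X_j,w)\ge cn\qquad\mbox{for all } w\in W\setminus W_1.
\]
Hence $E\av{1_{W\setminus W_1}}\le O(n^{-r})+Ce^{-cn}E[\Lambda^d]=O(n^{-r})$.
The Cauchy--Schwarz inequality with $r=4+8/\gamma$ gives (A3). \hfill$\Box$

\end{document}
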